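# Bayesian Chance Constrained Optimization: Convex Feasibility without Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether data alone make the feasible set of a Bayesian joint chance constrained program convex. We consider all constraints that are jointly quasi-convex in the decision and the parameter, and posteriors that need not be log-concave or even quasi-concave. For regular models on a compact parameter set, the answer depends on the Kullback–Leibler divergence from the truth. If its derivative is positive along every ray from the true parameter, all feasible sets are exactly convex at every fixed confidence level once the sample is large. If this derivative is negative anywhere, one fixed linear system is eventually non-convex at each level. For generic divergences we also find the exact exponent $r$ such that convexity holds down to level $e^{-nr}$. We prove a finite-sample guarantee that allows unbounded parameter sets and needs no curvature condition in the tails. Finally, we show that mean-field variational Bayes can both create and destroy convexity, and we apply the results to a staffing problem.

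## 1. Introduction

Suppose a decision maker wants to solve

$$\min_{x\in\mathcal X} f(x,\xi_0)\quad\text{s.t.}\quad g_i(x,\xi_0)\le0,\ \ i=1,\dots,m, \tag{TP}$$

where $\mathcal X$ is convex and $\xi_0\in\Theta\subseteq\mathbb R^d$ is unknown. Given a sample $\mathbf X_n$ and the posterior $\Pi_n=\Pi(\cdot|\mathbf X_n)$, Jaiswal, Honnappa and Rao [1] replace (TP) by

$$\min_{x\in\mathcal X}\mathbb E_{\Pi_n}[f(x,\xi)]\quad\text{s.t.}\quad \Pi_n\big(g_i(x,\xi)\le0,\ i=1,\dots,m\big)\ge\beta. \tag{BJCCP}$$

They identify two obstacles: the posterior is hard to compute, and the feasible set may be non-convex. To address both, they replace $\Pi_n$ by a variational approximation, which gives the program (VBJCCP). When this approximation is log-concave and the $g_i$ are jointly quasi-convex, Prékopa's theorem makes the feasible set convex.

Their asymptotic analysis concerns feasibility and optimal values. We ask the corresponding question about convexity: *does the feasible set of (BJCCP) become convex by itself as data accumulate?*

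The Bernstein–von Mises theorem does not settle this. It places the feasible set between two convex sets with nearby confidence levels. But a joint chance constraint has nearly flat faces, and their curvature is decided by the far tails of the posterior. Those tails need not be log-concave for any $n$.

Let $\ell(\xi)$ be the Kullback–Leibler divergence from the true distribution to the one with parameter $\xi$. Our contributions are to:

1. Prove an inequality of Prékopa type for densities that are strongly log-concave near the mode and only decay along rays elsewhere. It holds for all convex sets whose probability is not exponentially small (Theorem 3.1).
2. Show that, in regular models on a compact parameter set, the sign of $\langle\nabla\ell(\xi),\xi-\xi_0\rangle$ decides convexity at a fixed level (Theorem 4.2). The sublevel sets of $\ell$ need to be star-shaped, not convex.
3. Identify, for generic $\ell$, the exponent of the level at which convexity is lost. It is the least value of $\ell$ on any line along which $\ell$ has an interior local maximum (Theorem 4.1).
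4. Obtain the corresponding results for mean-field (VBJCCP), where only the coordinate axes through $\xi_0$ matter (Theorem 4.3).

### 1.1. Relevant Literature

Prékopa [2] proved convexity of chance constraints under log-concave laws. Borell [3] characterized the densities $p$ for which the underlying set inequality holds at all levels: $p^{-1/d}$ must be convex. In particular, $p$ must be quasi-concave.

Beyond this class, the closest results concern *eventual convexity*, meaning convexity for $\beta$ close enough to one. Henrion and Strugarek [4] treat separable constraints with independent components. Van Ackooij and Malick [5] treat elliptical laws, and Laguel et al. [6] extend both approaches. These arguments use concavity of one-dimensional distribution functions in their tails, and our treatment of the tails has the same origin. We need no product, copula or elliptical structure, and $\beta$ may even tend to zero. The boundary of a constraint event can then cross both the bulk and the tail, which is the main difficulty.

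Our tools come from convex geometry. We use the infinitesimal Brunn–Minkowski method of Colesanti [7], in the form developed by Kolesnikov and Milman [8] and by Kolesnikov and Livshyts [9]. Lemma 3.1 is a weighted form of the identity behind the Hilbert–Brunn–Minkowski operator (see [10]). Lemma 3.2 adapts boundary estimates from [10, 11]. Lemma 4.2 is the Lyapunov function inequality of [12]. Cordero-Erausquin and Rotem [13] prove Brunn–Minkowski inequalities for some measures that are not log-concave, assuming rotational invariance and symmetric sets.

Local strong convexity combined with an outward-pointing gradient also appears in the study of empirical risk landscapes by Mei, Bai and Montanari [14]. To our knowledge, it has not been connected to the convexity of chance constraints.

Section 2 fixes notation. Section 3 proves the finite-sample guarantee, and Section 4 gives the asymptotic results. Section 5 contains applications. Theorems are proved where they are stated, and supporting results are proved in Section 7.

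## 2. Notations and Definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Hilbert–Schmidt norm. The closed ball is $B(c,\rho)$, and $B_\rho=B(0,\rho)$. A *convex body* is a compact convex set with non-empty interior. It is *smooth* if its boundary is $C^\infty$ with positive curvature.

Minkowski combinations of smooth bodies are smooth. Every compact subset of an open convex set lies in a smooth body contained in that set [15].

**Definition 2.1 (Convex feasibility).** Let $\mu$ be a probability measure with a density on a convex set $\Theta$. It is *convex feasible at level* $\beta\in(0,1)$ if

$$\{x\in\mathcal X:\ \mu(g_i(x,\xi)\le0,\ i=1,\dots,m)\ge\beta\}$$

is convex for every finite-dimensional convex $\mathcal X$, every $m$, and all $g_i$ that are quasi-convex on $\mathcal X\times\Theta$.

The sets $A_x=\{\xi\in\Theta:g_i(x,\xi)\le0\ \forall i\}$ are convex and satisfy $A_{(1-t)x+ty}\supseteq(1-t)A_x+tA_y$. Convex feasibility at level $\beta$ therefore follows if

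$$\mu((1-t)A+tA')\ge\min\{\mu(A),\mu(A')\},\qquad 0\le t\le1, \tag{1}$$

for all convex $A,A'\subseteq\Theta$ of measure at least $\beta$.

**Definition 2.2 (Barrier lines).** Let $\Theta$ be a convex body and $\ell\in C^2(\Theta)$. A line $L$ with unit direction $e$ is a *weak barrier line* if some $\xi\in L\cap\Theta$ satisfies

$$\partial_e\ell(\xi)=0,\qquad\partial_e^2\ell(\xi)\le0.$$

It is a *barrier line* if this holds at an interior point of $\Theta$ with $\partial_e^2\ell(\xi)<0$. The *height* of $L$ is $\min_{L\cap\Theta}\ell-\min_\Theta\ell$. We write $r_-(\ell)$ and $r_+(\ell)$ for the infimum of the heights of weak barrier lines and of barrier lines, respectively, with $\inf\emptyset=\infty$.

Clearly $r_-\le r_+$. By compactness, $r_-$ is attained when it is finite.

## 3. Convex Feasibility of Bayesian Chance Constraints

The convexity guarantee in [1] rests on the following result.

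**Proposition 3.1 ([2]).** *A probability measure with a log-concave density is convex feasible at every level.*

The next example shows what this criterion misses.

**Example 3.1.** Let the observations be i.i.d. $\mathcal N((\xi_1,\xi_2-\xi_1^2),I)$ with true parameter $(0,0)$. Take a uniform prior on $\Theta=[-a,a]\times[-2a^2,2a^2]$. The posterior is banana-shaped, with $\ell(\xi)=\frac12\xi_1^2+\frac12(\xi_2-\xi_1^2)^2$ and

$$\langle\nabla\ell(\xi),\xi\rangle=\xi_1^2\left(1-\tfrac14\xi_1^2\right)+\left(\xi_2-\tfrac32\xi_1^2\right)^2.$$

For $a>1/2$, the posterior is eventually not quasi-concave, since $\ell(\cdot,\xi_2)$ has a strict local maximum when $\xi_2>1/2$. Nevertheless, Theorem 4.2 shows that it is eventually convex feasible at each fixed level if $a<2$. If $a>2$, it eventually fails to be convex feasible at each fixed level. In both cases $\ell$ has a single critical point.

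### 3.1. Second variation

Let $K_0,K_1$ be smooth bodies with support functions $h_{K_0},h_{K_1}$. Put $K_t=(1-t)K_0+tK_1$ and $F(t)=\int_{K_t}p$.

Fix $t$ and write $K=K_t$. On $\partial K$, let $\nu$ be the outer normal, $\mathrm{II}$ the second fundamental form, $H=\operatorname{tr}\mathrm{II}$, and $\psi=(h_{K_1}-h_{K_0})(\nu)$. Define

$$Q_p=\int_{\partial K}\Big[p\,\langle\mathrm{II}^{-1}\nabla\psi,\nabla\psi\rangle-(Hp+\partial_\nu p)\psi^2\Big],$$

where $\nabla\psi$ is the tangential gradient. For $d=1$, the curvature terms are absent and the integral is a sum over the two endpoints.

**Proposition 3.2 ([8]).**

*(a) If $p$ is $C^1$, then $F'=\int_{\partial K}\psi p$ and $F''=-Q_p$.*

*(b) Let $p=e^{-V}$ with $V\in C^2$, and put $b=F'/F$. There is $u\in C^2(K)$ with $\Delta u-\langle\nabla V,\nabla u\rangle=b$ in $K$ and $\partial_\nu u=\psi$ on $\partial K$. It satisfies*

$$Q_p+b^2F\ge\int_K\Big(\|\nabla^2u\|^2+\langle\nabla^2V\,\nabla u,\nabla u\rangle\Big)p. \tag{2}$$

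Neither part requires log-concavity. Part (a) is recorded in [9, Proposition 3.2]. It is linear in $p$ and stable under $C^1$ limits, so it extends from exponential densities to all $C^1$ functions. Inequality (2) is the generalized Reilly formula [8, Theorem 2.1] followed by Cauchy–Schwarz, as in the first step of the proof of [8, Theorem 3.1]. Regularity of $u$ up to the boundary follows from Schauder theory.

Since $Q_p$ is linear in $p$, we can split a density into two summands and estimate each by a different method. For $c\in\operatorname{int}K$, put $h=\langle\xi-c,\nu\rangle$, which is positive on $\partial K$. The first estimate suits the tails.

**Lemma 3.1.** *If $p\ge0$ is $C^1$, then*

$$Q_p\ge\int_{\partial K}\frac{\psi^2}{h}\Big(p-\operatorname{div}\big((\xi-c)p\big)\Big).$$

The second shows that a strongly log-concave summand has a surplus of the same form.

**Lemma 3.2.** *Let $p\in C^1(\mathbb R^d)$ have compact support, with $pe^{|\xi|^2/2}$ log-concave. Suppose $B(c,\rho)\subseteq K$ and $p(c)\ge e^{-D}\sup p>0$. Then*

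$$Q_p+\frac{\big(\int_{\partial K}\psi p\big)^2}{\int_Kp}\ge\frac{\rho^2}{d+1+D}\int_{\partial K}\frac{\psi^2}{h}\,p.$$

### 3.2. Finite-sample guarantee

Convex feasibility is invariant under invertible affine maps. We may therefore place the mode at the origin and normalize the curvature.

**Assumption 3.1.** The set $\Theta$ is open and convex, and $\mu$ has density $p=e^{-V}$ with $V\in C^1(\Theta)$. There are $\kappa\ge1$ and $\sigma\ge\sqrt{8d}$ such that, with $R=4\sqrt\kappa\,\sigma$:

1. $B_R\subset\Theta$, $\nabla V(0)=0$, and $V$ is $C^2$ on $B_R$ with $I\preceq\nabla^2V\preceq\kappa I$;
2. $\langle\nabla V(\xi),\xi-c\rangle\ge d+1$ whenever $\xi\in\Theta$, $|\xi|\ge R$ and $|c|\le\sigma$.

Condition 2 asks for polynomial decay along rays and does not involve second derivatives. For a posterior, $\sigma^2$ is typically of order $n$, as in Section 5.1.

Put

$$\beta_0=10e^{-\sigma^2/10},\qquad z=\kappa\sigma^2\ge8,\qquad\rho=z^{-3/2}e^{-z/10},\qquad\delta=\rho^2/z\le\tfrac12.$$

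**Lemma 3.3.** *Under Assumption 3.1, the interior of every convex $A\subseteq\Theta$ with $\mu(A)\ge\beta_0$ contains a ball $B(c,\rho)$ with $|c|\le\sigma$.*

**Lemma 3.4.** *Under Assumption 3.1, $p=p_0+p_1$ for non-negative $C^1$ functions $p_0,p_1$, where $p_0$ is supported in $B_R$ and $p_0e^{|\xi|^2/2}$ is log-concave. Moreover, for every $|c|\le\sigma$,*

$$p_0(c)\ge e^{-1-z/2}\sup p_0>0,\qquad\operatorname{div}\big((\xi-c)p_1\big)\le\delta p_0\ \text{ on }\Theta.$$

**Theorem 3.1.** *Under Assumption 3.1, inequality (1) holds for all convex $A,A'\subseteq\Theta$ of measure at least $10e^{-\sigma^2/10}$. Hence $\mu$ is convex feasible at every level $\beta\ge10e^{-\sigma^2/10}$.*

*Proof.* By Lemma 3.3 and approximation from inside, it suffices to prove (1) for smooth bodies $K_0,K_1\subset\Theta$ that each contain a ball of radius $\rho$ centered in $B_\sigma$. Then $K=K_t$ also contains such a ball $B(c,\rho)$. Put

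$$M_0=\int_Kp_0,\qquad a_j=\int_{\partial K}\psi p_j,\qquad J_j=\int_{\partial K}\frac{\psi^2}{h}p_j\qquad(j=0,1).$$

Apply Lemma 3.2 to $p_0$ with $D=1+z/2$. Since $d+1+D\le z$, it gives

$$Q_{p_0}\ge-a_0^2/M_0+\delta J_0.$$

Lemmas 3.1 and 3.4 give $Q_{p_1}\ge J_1-\delta J_0$. Adding the two bounds yields

$$F''\le a_0^2/M_0-J_1.$$

By Cauchy–Schwarz, the divergence theorem and Lemma 3.4,

$$a_1^2\le J_1\int_{\partial K}hp_1=J_1\int_K\operatorname{div}\big((\xi-c)p_1\big)\le\delta M_0J_1.$$

Since $\delta\le1/2$ and $F'=a_0+a_1$, we obtain

$$F''\le\frac{a_0^2-2a_1^2}{M_0}\le\frac{2(F')^2}{M_0}.$$

The function $t\mapsto M_0$ is positive and continuous on $[0,1]$. Thus $F''\le\Lambda(F')^2$ for some constant $\Lambda>0$, which says that $e^{-\Lambda F}$ is convex. It follows that $F(t)\ge\min\{F(0),F(1)\}$. ∎

## 4. Asymptotic Analysis

On a compact parameter set we can locate the transition between convexity and non-convexity. Write the posterior density as a multiple of $e^{-n\ell_n}$, where

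$$\ell_n(\xi)=-\frac1n\log\frac{p^n_\xi(\mathbf X_n)\,\pi(\xi)}{p^n_{\xi_0}(\mathbf X_n)}.$$

Here $p_\xi^n$ is the likelihood and $\pi$ is the prior density.

**Assumption 4.1.** The set $\Theta$ is a convex body. Almost surely, $\ell_n\to\ell$ in $C^2(\Theta)$, where $\ell$ is deterministic and $\min\ell=0$.

For i.i.d. data this follows from the uniform strong law, provided $\pi$ is positive and $C^2$ and the log-likelihood ratio of one observation has an integrable $C^2(\Theta)$ norm. The limit $\ell$ is then the Kullback–Leibler divergence.

All proofs in this section work along a fixed convergent sequence $\ell_n$. The word "eventually" means almost surely for all large $n$, and the required $n$ never depends on the constraints.

### 4.1. The critical confidence level

The first lemma turns the absence of low barrier lines into a differential inequality.

**Lemma 4.1.** *Let $0<r'<r_-(\ell)$. Then $C=\{\xi\in\Theta:\ell(\xi)<r'\}$ is convex. Moreover, there are $M,\gamma>0$ such that*

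$$\partial_e^2\ell(\xi)+M(\partial_e\ell(\xi))^2+M\langle\nabla\ell(\xi),\xi-c\rangle\ge2\gamma \tag{3}$$

*for all unit vectors $e$ and all $c,\xi\in\Theta$ with $\ell(c)\le\min\{r',\ell(\xi)\}$.*

The second lemma allows outward slope to compensate for negative curvature.

**Lemma 4.2.** *Let $K$ be a smooth body, $c\in K$, $M>0$, $u\in C^2(K)$, and $p=e^{-V}$ with $V\in C^1(K)$. Then*

$$\frac12\int_K\|\nabla^2u\|^2p\ge\int_K\Big(M\langle\nabla V,\xi-c\rangle-Md-2M^2|\xi-c|^2\Big)|\nabla u|^2p.$$

For the negative results, choose orthonormal coordinates $\xi=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. We use $2d$ linear constraints in the decision $x\in\mathbb R^2$:

$$x_1\le s\le x_2,\qquad-\eta\le y_j\le\eta,\quad j=1,\dots,d-1. \tag{4}$$

**Lemma 4.3.**

*(a) Let $k$ be positive and $C^1$ near $[a,b]$, with $k'(b)/k(b)^2>k'(a)/k(a)^2$. Then the set $\{x:\int_{x_1}^{x_2}k\ge\int_a^bk\}$ is not convex near $(a,b)$.*

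*(b) Under Assumption 4.1, let $(a,0)$ and $(b,0)$ be interior points of $\Theta$ with*

$$a<b,\qquad\ell(a,0)<\ell(b,0),\qquad\partial_s\ell(b,0)<0.$$

*There is a deterministic $\eta_0>0$ such that eventually, for all $0<\eta\le\eta_0$ and $|a'-a|\le\eta_0$, the feasible set of (4) is non-convex at level $\Pi_n([a',b]\times[-\eta,\eta]^{d-1})$.*

**Theorem 4.1.** *Suppose Assumption 4.1 holds.*

*(i) If $0<r<r_-(\ell)$, then eventually $\Pi_n$ is convex feasible at every level $\beta\ge e^{-nr}$. If $r_-(\ell)=\infty$, then eventually it is convex feasible at all levels.*

*(ii) If $d\ge2$ and $r>r_+(\ell)$, then eventually $\Pi_n$ is convex feasible at no level $\beta\le e^{-nr}$.*

*Proof.* (i) Choose $r'\in(r,r_-)$ and take $C,M,\gamma$ from Lemma 4.1. Eventually the following three statements hold:

- $\Pi_n(\Theta\setminus C)\le e^{-nr'+o(n)}<e^{-nr}$.
- Inequality (3) holds with $\ell_n$ on the left and $\gamma$ on the right, for the same triples $(c,\xi,e)$.
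- $n\ge M(2d+1)$ and $n\gamma\ge Md+2M^2\operatorname{diam}(\Theta)^2$.

By the first statement, the interior of any convex set of posterior mass at least $e^{-nr}$ meets $C$. It therefore suffices to prove (1) for smooth bodies $K_0,K_1\subset\operatorname{int}\Theta$ that meet $C$. Since $C$ is convex, $K=K_t$ also meets $C$.

Let $c$ minimize $\ell$ on $K$, so that (3) applies at every $\xi\in K$. Take $V=n\ell_n$, and let $u,b$ be as in Proposition 3.2(b). Two applications of Cauchy–Schwarz give

$$\frac12\|\nabla^2u\|^2+b^2\ge\frac{(\Delta u)^2}{2d}+b^2\ge\frac{(\Delta u-b)^2}{2d+1}=\frac{n^2\langle\nabla\ell_n,\nabla u\rangle^2}{2d+1}\ge nM\langle\nabla\ell_n,\nabla u\rangle^2.$$

Add $b^2F$ to both sides of (2). Use the last display for one half of $\|\nabla^2u\|^2$, and Lemma 4.2 for the other half. Inequality (3) in the direction of $\nabla u$ then yields

$$Q_p+2b^2F\ge\big(n\gamma-Md-2M^2\operatorname{diam}(\Theta)^2\big)\int_K|\nabla u|^2p\ge0.$$

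Thus $FF''\le2(F')^2$, so $1/F$ is convex and (1) follows. If $r_-=\infty$, take $r'>\max\ell$. Then $C=\Theta$, and the argument covers all convex sets of positive measure.

(ii) Take a barrier line of height less than $r$. Choose coordinates in which it is $\{y=0\}$ and $\phi(s)=\ell(s,0)$ satisfies $\phi'(0)=0>\phi''(0)$. Orient the line so that $\phi$ attains its minimum at a negative $s$.

Choose $a<0$ with $(a,0)$ interior and $\phi(a)<\min\{r,\phi(0)\}$. A small $b>0$ then satisfies $\phi'(b)<0$ and $\phi(b)>\phi(a)$. Hence Lemma 4.3(b) applies.

Since $\phi(a)<r$, the box $[a,b]\times[-\eta_0,\eta_0]^{d-1}$ eventually has posterior mass greater than $e^{-nr}$. Its mass decreases continuously to zero as $\eta\downarrow0$. Every level $\beta\le e^{-nr}$ is therefore covered by Lemma 4.3(b). ∎

The two exponents can differ only in degenerate cases.

**Proposition 4.1.** *The equality $r_-(\ell)=r_+(\ell)$ holds on a residual subset of $C^2(\Theta)$.*

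Suppose $d\ge2$ and the common value $r$ lies in $(0,\infty)$. Then the threshold above which $\Pi_n$ is convex feasible is $e^{-n(r+o(1))}$.

### 4.2. Fixed confidence levels

**Assumption 4.2.** The point $\xi_0$ is interior to $\Theta$, it is the only zero of $\ell$, and $\nabla^2\ell(\xi_0)\succ0$.

**Theorem 4.2.** *Suppose Assumptions 4.1 and 4.2 hold.*

*(i) Suppose $\langle\nabla\ell(\xi),\xi-\xi_0\rangle>0$ for all $\xi\in\Theta\setminus\{\xi_0\}$. Then, for some $r>0$, eventually $\Pi_n$ is convex feasible at every level $\beta\ge e^{-nr}$.*

*(ii) Suppose $\langle\nabla\ell(\xi),\xi-\xi_0\rangle<0$ for some $\xi\in\Theta$. Then there is a system (4), independent of $n$, $\beta$ and the data, whose feasible set is eventually non-convex for each fixed $\beta\in(0,1)$.*

*Proof.* (i) If $r_-(\ell)=0$, then some weak barrier line passes through $\xi_0$. The point in Definition 2.2 cannot be $\xi_0$, because the Hessian there is positive definite. It cannot be any other point of the line, because the radial derivative does not vanish. Hence $r_-(\ell)>0$, and Theorem 4.1(i) applies.

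(ii) By continuity we may take $\xi$ to be interior. Choose coordinates with $\xi_0=(0,0)$ and $\xi=(b,0)$, where $b>0$. Apply Lemma 4.3(b) with $a=0$ and $\eta=\eta_0$.

The posterior concentrates at $\xi_0$. So the mass of $[a',b]\times[-\eta_0,\eta_0]^{d-1}$ tends to one for $a'=-\eta_0$, and to zero for $a'=\eta_0$. Eventually some intermediate $a'$ gives mass exactly $\beta$. ∎

### 4.3. Variational Bayes

Let $\Theta$ be a box. Let $q_n^*$ be any global minimizer of $\mathrm{KL}(q\|\Pi_n)$ over product probability measures. A minimizer exists by weak compactness and lower semicontinuity.

Write $(s,\zeta_{-j})$ for the vector $\zeta$ with its $j$th coordinate replaced by $s$, and define

$$\ell^{\rm MF}(\xi)=\sum_{j=1}^d\ell(\xi_j,\xi_{0,-j}).$$

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, Theorems 4.1 and 4.2 hold with $(q_n^*,\ell^{\rm MF})$ in place of $(\Pi_n,\ell)$. In particular, $q_n^*$ is eventually convex feasible at each fixed level if*

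$$(s-\xi_{0,j})\,\partial_j\ell(s,\xi_{0,-j})>0\quad\text{for all $j$ and all admissible }s\ne\xi_{0,j}.$$

*If this expression is negative somewhere, then $q_n^*$ eventually fails to be convex feasible at each fixed level.*

*Proof.* The measure $q_n^*$ minimizes $\int\ell_n\,dq+\frac1n\int q\log q$, and $\int q\log q\ge-\log\operatorname{vol}\Theta$. Comparison with uniform laws on small cubes around $\xi_0$ gives $\int\ell\,dq_n^*\to0$. Therefore $q_n^*\Rightarrow\delta_{\xi_0}$.

Each factor of $q_n^*$ is optimal given the others. By the Gibbs variational principle, $q_n^*\propto e^{-n\tilde\ell_n}$ with

$$\tilde\ell_n(\xi)=\sum_j\int\ell_n(\xi_j,\zeta_{-j})\,dq_n^*(\zeta).$$

Assumption 4.1 and uniform continuity of $\ell$ and its first two derivatives give $\tilde\ell_n\to\ell^{\rm MF}$ in $C^2(\Theta)$. The limit satisfies Assumption 4.2, so the earlier proofs apply. Its radial derivative is the sum over $j$ of the expressions in the statement. ∎

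**Example 4.1.** In Example 3.1, $\ell^{\rm MF}=\frac12(\xi_1^2+\xi_1^4+\xi_2^2)$ is strongly convex. Thus the mean-field approximation restores convexity when $a>2$.

It can also destroy convexity at small levels. Take $\mathcal N(\theta,v)$ data with true parameter $(0,1)$ and a uniform prior on $[-2,2]\times[\frac12,4]$. Then

$$\ell=\tfrac12\big(\log v+(1+\theta^2)/v-1\big).$$

For every constant $\lambda$, the function $2v(\ell-\lambda)$ has a positive definite Hessian. At a point where $\partial_e\ell=0$, taking $\lambda$ to be the value of $\ell$ there shows that $\partial_e^2\ell>0$. Hence $r_-(\ell)=\infty$, and $\Pi_n$ is eventually convex feasible at all levels.

In contrast, $\ell^{\rm MF}=\frac12(\theta^2+\log v+1/v-1)$. At $(1,3)$, its first two derivatives along $(1,-9)$ are $0$ and $-\frac12$. Thus $r_+(\ell^{\rm MF})<\infty$, and $q_n^*$ fails to be convex feasible at exponentially small levels.

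## 5. Application

### 5.1. Optimal Staffing

We consider a multiclass variant of the staffing problem in [1]. Customers of class $j\le d$ arrive at pool $i\le m$ in a Poisson stream of known rate $\lambda_{ij}$. Their service times are exponential with unknown mean $\tau_j$.

Each pool is an Erlang loss system, so its blocking probability is an increasing function of its offered load. Let $x_i$ be the largest load that pool $i$ is sized to handle at the target blocking probability, treated as a continuous decision. The chance constraint is

$$\Pi_n\Big(\sum_j\lambda_{ij}\tau_j\le x_i,\ i=1,\dots,m\Big)\ge\beta. \tag{5}$$

Observe $n$ service times per class, and use independent inverse-gamma priors of shape $\alpha$. Put $N=n+\alpha+1$. After dividing each $\tau_j$ by its posterior mode, the posterior density on $(0,\infty)^d$ is proportional to $e^{-V}$ with

$$V(\tau)=N\sum_j(\log\tau_j+1/\tau_j).$$

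For $d\ge2$, the function $s\mapsto V(3+s,3-s,1,\dots,1)$ has a strict local maximum at zero. So the theorems of Prékopa and Borell do not apply for any $n$.

**Theorem 5.1.** *If $N\ge2^{16}d$, then for every data set the posterior is convex feasible at every level $\beta\ge10e^{-N/81920}$. In particular, (5) defines a convex set at these levels, for any number of pools and any arrival rates.*

*Proof.* Use the coordinates $\xi=\sqrt{N/2}\,(\tau-\mathbf1)$, with $\kappa=4$ and $\sigma=\sqrt{N/2}/64$. Then $\sigma^2=N/8192\ge8d$. The balls $B_R$ and $B_\sigma$ correspond to $|\tau-\mathbf1|\le1/8$ and $|\tau-\mathbf1|\le1/64$.

On $B_R$, the Hessian in $\xi$ is diagonal with entries $2(2-\tau_j)/\tau_j^3\in[1,4]$. This verifies condition 1 of Assumption 3.1.

The left side of condition 2 is affine invariant, so we compute it in the $\tau$ coordinates. Put $w_j=1-1/\tau_j$. Since $\tau_j-1=w_j/(1-w_j)$, the bound $|\tau-\mathbf1|\ge1/8$ implies $|w|\ge1/9$. For $|c-\mathbf1|\le1/64$,

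$$\langle\nabla V,\tau-c\rangle=N\sum_j\big(c_jw_j^2-(c_j-1)w_j\big)\ge\frac N{64}\big(63|w|^2-|w|\big)\ge\frac N{96}\ge d+1.$$

Theorem 3.1 now applies. ∎

We have not optimized the constants. The required sample size per class is linear in $d$ and does not depend on $m$.

### 5.2. Heavy-tailed observations

On an unbounded parameter set, radial monotonicity of the limit $\ell$ cannot replace a condition on the posterior tails. In the Cauchy location model, $\ell(\xi)=\log(1+(\xi-\xi_0)^2/4)$ increases along both rays. Even so, a single outlier can destroy convexity.

**Proposition 5.1.** *Consider i.i.d. Cauchy observations with unit scale and unknown location, with a flat prior on $\mathbb R$. For each $\beta\in(1/2,1)$, the probability that $\Pi_n$ is convex feasible at level $\beta$ tends to $e^{-1/\pi}\approx0.727$.*

## 6. Conclusion

Exact convexity of (BJCCP) does not require a log-concave posterior or a log-concave approximation. In regular models on compact parameter sets, it eventually holds when the Kullback–Leibler divergence has a positive radial derivative. It eventually fails when that derivative is negative somewhere. The mean-field approximation reduces this test to the coordinate axes.

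We have not decided the borderline case in which the radial derivative vanishes away from $\xi_0$ without becoming negative. The negative results concern exact convexity, and the defects they exhibit can be exponentially small. As in Prékopa's theorem, the constraints must be jointly quasi-convex, which excludes general bilinear constraints.

## 7. Proofs

*Proof of Lemma 3.1.* Let $T=\xi-c-h\nu$ be the tangential part of $\xi-c$. On $\partial K$ we have $\nabla h=\mathrm{II}\,T$ and $\operatorname{div}_{\partial K}T=d-1-hH$. Writing $\psi=hw$ gives

$$\langle\mathrm{II}^{-1}\nabla\psi,\nabla\psi\rangle=h^2\langle\mathrm{II}^{-1}\nabla w,\nabla w\rangle+\langle T,\nabla(hw^2)\rangle.$$

Discard the first term, which is non-negative. Integrating the second by parts gives

$$Q_p\ge-\int_{\partial K}hw^2\Big(\langle\nabla p,T\rangle+(d-1-hH)p+hHp+h\,\partial_\nu p\Big).$$

The bracket equals $\langle\nabla p,\xi-c\rangle+(d-1)p=\operatorname{div}((\xi-c)p)-p$, and $hw^2=\psi^2/h$. ∎

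*Proof of Lemma 3.2.* Convolve $pe^{|\xi|^2/2}$ with a narrow Gaussian and multiply by $e^{-|\xi|^2/2}$. Convolution preserves log-concavity. We therefore obtain smooth positive functions $e^{-V}$ with $\nabla^2V\succeq I$ that converge to $p$ uniformly, together with their gradients. It suffices to prove the inequality for such functions, with $D=V(c)-\min V$.

Strong convexity gives

$$\langle\nabla V(\xi),\xi-c\rangle\ge V(\xi)-V(c)+\tfrac12|\xi-c|^2\ge-D+\tfrac12|\xi-c|^2.$$

Take $u$ from Proposition 3.2(b). Since $|\psi|\le|\nabla u|$ and $h\ge\rho$,

$$\begin{aligned}
\rho^2\int_{\partial K}\frac{\psi^2}hp&\le\int_{\partial K}|\nabla u|^2hp\\
&=\int_K\Big[\big(d-\langle\nabla V,\xi-c\rangle\big)|\nabla u|^2+2\langle\nabla^2u\,\nabla u,\xi-c\rangle\Big]p\\
&\le\int_K\Big[(d+D)|\nabla u|^2+2\|\nabla^2u\|^2\Big]p.
\end{aligned}$$

The last step uses $2\langle\nabla^2u\,\nabla u,\xi-c\rangle\le2\|\nabla^2u\|^2+\frac12|\xi-c|^2|\nabla u|^2$. By (2), the final expression is at most $(d+1+D)(Q_p+b^2F)$. ∎

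*Proof of Lemma 3.3.* We first bound the mass outside $B_\sigma$. Fix a unit vector $\theta$ and put $k(s)=s^{d-1}p(s\theta)$, extended by zero outside $\Theta$.

On $[\sigma/2,R]$ we have $(\log k)'\le d/s-s\le-s/2$. Beyond $R$, condition 2 with $c=0$ gives $(\log k)'\le-2/s$. With $k_*=k(3\sigma/4)$, it follows that

$$\int_0^\sigma k\ge\frac\sigma4k_*,\qquad\int_\sigma^Rk\le\frac2\sigma k_*e^{-7\sigma^2/64},\qquad\int_R^\infty k\le Rk(R)\le\sigma k_*e^{-7\sigma^2/64}.$$

The last bound uses that $se^{-s^2/4}$ decreases for $s\ge\sigma$. Integrating over $\theta$ gives $\mu(\Theta\setminus B_\sigma)\le5e^{-\sigma^2/10}$. Hence $E=A\cap B_\sigma$ has $\mu(E)\ge5e^{-\sigma^2/10}$.

Let $w$ be the minimal width of $E$. Translate $E$ in a direction of minimal width by $0,w,2w,\dots$, up to distance $1/(2\kappa\sigma)$. This gives at least $1/(2\kappa\sigma w)$ sets in $B_{2\sigma}$ with disjoint interiors. Since $|\nabla V|\le2\kappa\sigma$ on $B_{2\sigma}$, each has measure at least $\mu(E)/e$. Therefore $w\ge\mu(E)/(2e\kappa\sigma)$.

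By John's ellipsoid theorem, the inradius of $E$ is at least $w/(2d)$. Using $d\le\sigma^2/8$,

$$\frac w{2d}\ge\frac{10}{e}\,\frac{e^{-\sigma^2/10}}{\kappa\sigma^3}>\rho.\qquad∎$$

*Proof of Lemma 3.4.* Put

$$\omega=e^{(|\xi|^2-R^2)/4},\qquad p_0=p\,(1-\omega)_+^2,\qquad p_1=p-p_0.$$

Both $p_0$ and $p_1$ are non-negative and $C^1$. On $B_R$, the function $1-\omega$ is concave and $V-|\xi|^2/2$ is convex. Hence $p_0e^{|\xi|^2/2}$ is log-concave.

Since $R^2=16z$, we have $\omega\le e^{-3z}$ whenever $|\xi|^2\le4z$. Together with $\sup p_0\le p(0)$ and $V(c)-V(0)\le z/2$, this gives the bound on $p_0(c)$.

For $|\xi|\ge R$, the divergence equals $p\,(d-\langle\nabla V,\xi-c\rangle)$, which is negative. For $|\xi|<R$, we have $p_1=p\,\omega(2-\omega)$ and

$$\frac{\operatorname{div}((\xi-c)p_1)}{p_1}=d-\langle\nabla V,\xi-c\rangle+\frac{1-\omega}{2-\omega}\langle\xi,\xi-c\rangle.$$

The last term is at most $\frac14(|\xi|^2+|\xi-c|^2)$. Strong convexity gives

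$$\langle\nabla V,\xi-c\rangle\ge V(\xi)-V(c)+\tfrac12|\xi-c|^2\ge\tfrac12\big(|\xi|^2+|\xi-c|^2-z\big).$$

The ratio is therefore at most $z-|\xi|^2/4$, which is non-positive when $|\xi|^2\ge4z$.

When $|\xi|^2\le4z$, we have $p_1\le4e^{-3z}p_0$. The divergence is then at most $4ze^{-3z}p_0$. Finally, $4ze^{-3z}\le z^{-4}e^{-z/5}=\delta$ for $z\ge8$. ∎

*Proof of Lemma 4.1.* Suppose $\ell(c)\le r'$. No line through $c$ is a weak barrier line. So every critical point of $\ell$ along such a line has positive second derivative. In particular, $\ell$ has no interior maximum on a segment starting at $c$. This proves that $C$ is convex.

Now let $\xi\ne c$ with $\ell(\xi)\ge\ell(c)$. Along the segment from $c$ to $\xi$, the derivative of $\ell$ crosses zero upward at each of its zeros. If it were non-positive at $\xi$, it would be negative on the rest of the segment, giving $\ell(\xi)<\ell(c)$. Hence $\langle\nabla\ell(\xi),\xi-c\rangle>0$.

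On the compact set of admissible triples $(c,\xi,e)$, the function

$$G=(\partial_e\ell(\xi))^2+\langle\nabla\ell(\xi),\xi-c\rangle$$

is therefore non-negative. If $G=0$, then $\xi=c$ and $\partial_e\ell(c)=0$, so $\partial_e^2\ell(\xi)>0$. The relatively open sets $\{\partial_e^2\ell+MG>0\}$ increase with $M$ and cover this compact set. One of them covers it, and continuity supplies $\gamma$. ∎

*Proof of Lemma 4.2.* Put $Y=2M(\xi-c)$, so that $\langle Y,\nu\rangle\ge0$ on $\partial K$. For $w\in C^1(K)$, integration by parts gives

$$0\le\int_K|\nabla w-wY|^2p=\int_K\Big[|\nabla w|^2+w^2\big(\operatorname{div}Y-\langle\nabla V,Y\rangle+|Y|^2\big)\Big]p-\int_{\partial K}w^2\langle Y,\nu\rangle p.$$

Drop the boundary term, take $w=\partial_ju$, and sum over $j$. ∎

*Proof of Lemma 4.3.* (a) The function $G(t)=\int_{a+t/k(a)}^{b+t/k(b)}k$ satisfies $G'(0)=0$ and

$$G''(0)=k'(b)/k(b)^2-k'(a)/k(a)^2>0.$$

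Thus $G(\pm t)>G(0)$ for small $t>0$. Decrease the upper endpoints of these three intervals by the same small amount. The two outer decisions remain feasible, while their midpoint becomes infeasible.

(b) Choose $\eta_0<b-a$ and $\gamma>0$ so small that all the boxes lie in $\operatorname{int}\Theta$ and, eventually,

$$\partial_s\ell_n(b,y)\le-\gamma,\qquad\ell_n(b,y)-\ell_n(a',y)\ge\gamma$$

for all $|a'-a|\le\eta_0$ and $y\in[-\eta_0,\eta_0]^{d-1}$. Let $k(s)$ be the integral of the posterior density over $y\in[-\eta,\eta]^{d-1}$. With $M=1+\max|\nabla\ell|$, eventually

$$k'(b)\ge n\gamma k(b),\qquad k(a')\ge e^{n\gamma}k(b),\qquad k'(a')\le nMk(a').$$

Once $Me^{-n\gamma}<\gamma$, part (a) applies on $[a',b]$, uniformly in $a'$ and $\eta$. ∎

*Proof of Proposition 4.1.* An interior non-degenerate maximum along a line persists under small $C^2$ perturbations. Thus $r_+:C^2(\Theta)\to[0,\infty]$ is upper semicontinuous. By Baire's theorem, it is continuous on a residual set. Let $\ell$ be a continuity point. We may assume $r_-(\ell)<\infty$.

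Take a weak barrier line of height $r_-(\ell)$, with $(\xi,e)$ as in Definition 2.2, and let $c$ minimize $\ell$ on it. Contract $\xi$ and $c$ by the factor $1-\epsilon$ toward an interior point of $\Theta$. The resulting interior points $\xi_\epsilon,c_\epsilon$ lie on a line with direction $e$. Define

$$\ell^\epsilon(\zeta)=\ell(\zeta)-\partial_e\ell(\xi_\epsilon)\langle\zeta-\xi_\epsilon,e\rangle-\big((\partial_e^2\ell(\xi_\epsilon))_++\epsilon\big)\langle\zeta-\xi_\epsilon,e\rangle^2.$$

Then $\ell^\epsilon\to\ell$ in $C^2$, and the new line is a barrier line for $\ell^\epsilon$ through $c_\epsilon$. Hence $r_+(\ell)=\lim r_+(\ell^\epsilon)\le r_-(\ell)$. ∎

*Proof of Proposition 5.1.* Take $\xi_0=0$, and let $k$ be the posterior density. Reeds [16] proved that the number of non-global local maxima of the Cauchy likelihood converges in law to a Poisson variable of mean $1/\pi$. The global maximizer is unique with probability tending to one, by consistency and strict concavity of the log-likelihood near zero. So $k$ is unimodal with probability tending to $e^{-1/\pi}$.

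By the Bernstein–von Mises theorem [17, Chapter 10], the posterior mass on each side of the mode tends to $1/2$. With probability tending to one, every interval of mass at least $\beta$ therefore contains the mode. When $k$ is unimodal, $\int_{x_1}^{x_2}k$ is concave in $(x_1,x_2)$ over intervals containing the mode. This gives (1), so convex feasibility has probability at least $e^{-1/\pi}-o(1)$.

Conversely, let $Y$ be the observation of largest modulus, and put $T_n=|Y|/n$. Then $P(T_n\le t)\to e^{-2/(\pi t)}$. By symmetry, suppose $Y>0$, and put $b=Y-1$. We have

$$\frac{k'(b)}{k(b)}=\sum_j\frac{2(X_j-b)}{1+(X_j-b)^2}=1-\frac2{T_n}+o_P(1).$$

Indeed, $Y$ contributes $1$, and the observations with $|X_j|\le\sqrt n$ contribute $-2/T_n+o_P(1)$. The remaining $O_P(\sqrt n)$ terms are uniformly $O_P(1/n)$. This is because the gap between the two largest moduli, divided by $n$, converges in law to a positive random variable.

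Fix $\epsilon>0$ and work on the event $\{T_n>2+\epsilon\}$. Outside an event of vanishing probability, $k'(b)/k(b)$ is bounded below by a positive constant. By posterior consistency, there is $a=o_P(1)$ with $\int_a^bk=\beta$. At this point $k'(a)/k(a)\le n$, and

$$\log\frac{k(a)}{k(b)}=\sum_j\log\frac{1+(X_j-b)^2}{1+(X_j-a)^2}\ge n\log n-O_P(n).$$

Lemma 4.3(a) now shows that convex feasibility fails. Letting $\epsilon\downarrow0$, the probability of failure is at least $1-e^{-1/\pi}-o(1)$. ∎
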